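\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asu}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{font=\normalfont}

\newcommand{\rL}{\mathrm{L}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\re}{Re}

\title[Boundary nudging can destroy synchronisation]{Boundary Nudging Can Destroy Synchronisation for the 2D Navier-Stokes Equations in a Disc}
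\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\keywords{Continuous data assimilation; Navier-slip boundary conditions; tangential boundary feedback; Tollmien-Schlichting instability; global stability}
\subjclass[2020]{Primary 35Q30; Secondary 76E05, 76D05, 93C20, 93D15}

\begin{abstract}
We study how tangential boundary nudging depends on the gain $\mu$ for the Navier-Stokes equations in the unit disc with Navier-slip conditions. For small viscosity $\nu$ and friction $\alpha=2\nu$, we give a steady force for which all solutions converge to one steady flow, so that the model synchronises without data. Nudging destroys this property: the error fails to converge to zero for a residual set of initial guesses. Once $\nu$ is small enough, this happens for any prescribed positive gain and all larger ones, on an arbitrarily short arc $\Gamma$, with a single sensor or with arbitrarily fine observations. The cause is a Tollmien-Schlichting instability created by the feedback. We also treat an explicit two-parameter family of steady vortices. At every Grashof number, the gain determined by $\alpha+\mu|\Gamma|/2\pi=2\nu$ recovers the vortex exponentially from every initial guess, provided that the observations are fine enough and, unless $\Gamma$ is the whole circle, the friction $\alpha>0$ is small enough. The family contains linearly unstable flows. When the whole circle is finely observed, no smaller gain recovers every member of the family.
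\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Boundary nudging and the choice of the gain}
\noindent
Nudging reconstructs a flow by running a copy of the model and pushing it towards the measurements. In the interior scheme of Azouani, Olson, and Titi \cite{AOT}, a large gain together with sufficiently fine data succeeds at every Grashof number. Del Sarto and Priyasad \cite{DP} have proposed a scheme in which both the data and the feedback are confined to part of the wall. This paper concerns the role of the gain in their scheme.

Let $\Omega$ be the unit disc, with outward normal $\mathbf n$ and tangent $\tau=\mathbf n^\perp$, and let $\Gamma\subset\partial\Omega$ be non-empty and relatively open. The reference velocity solves
\begin{equation}\label{eq:nse}
\left\{
\begin{aligned}
\partial_tu-\nu\Delta u+(u\cdot\nabla)u+\nabla p=g,\qquad \nabla\cdot u&=0&&\text{in }\Omega,\\
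u\cdot\mathbf n=0,\qquad (2\nu D(u)\mathbf n)_\tau+\alpha u_\tau&=0&&\text{on }\partial\Omega,
\end{aligned}
\right.
\end{equation}
with $u(0)=u_0$. Here $D(u)$ is the symmetric gradient, $\alpha>0$ is the friction coefficient, and $g$ does not depend on time. The observations are described by a bounded operator $P$ from $\rL^2(\Gamma)$ to a real Hilbert space. We let $P$ act on $\rL^2(\partial\Omega)$ by restriction, so that $P^*$ takes values in functions vanishing outside $\Gamma$. The assimilated velocity solves
\begin{equation}\label{eq:da}
\left\{
\begin{aligned}
\partial_tv-\nu\Delta v+(v\cdot\nabla)v+\nabla\tilde p=g,\qquad \nabla\cdot v&=0&&\text{in }\Omega,\\
v\cdot\mathbf n=0,\qquad (2\nu D(v)\mathbf n)_\tau+\alpha v_\tau+\mu P^*P(v_\tau-u_\tau)&=0&&\text{on }\partial\Omega,
\end{aligned}
\right.
\end{equation}
with a gain $\mu\ge0$ and an initial guess $v(0)=v_0$.

The feedback adds the dissipation $\mu\|Pw_\tau\|^2$ to the energy balance of the error $w=v-u$. Every estimate based on this balance therefore improves as $\mu$ grows. This raises two questions. \emph{Can the feedback do harm? Can a well-chosen gain recover an unstable flow?} We answer both affirmatively.

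\subsection{Related works and main contribution}
The closest work is \cite{DP}. It shows that the dissipation has a spectral gap which approaches, for strong gain and fine data, the gap of the problem with a no-slip condition on $\Gamma$. Synchronisation for all large gains follows when the time average of $\|D(u)\|_{\rL^2}^2$ is at most a small multiple of $\nu^2$. Unstable equilibria can be stabilised locally by tangential boundary controls designed from the state, together with interior controls \cite{LPT}. Those controllers use information that is not available in \eqref{eq:da}.

It is classical that a no-slip wall can destabilise a shear flow which is stable for the Euler equations. The resulting Tollmien-Schlichting waves, and their description by a slow mode and a fast Airy mode, are presented in \cite{DR}. They were constructed rigorously by Grenier, Guo, and Nguyen \cite{GGN}. For Navier conditions, Paddick \cite{Pad} and Quarisa and Rodrigo \cite{QR} prove instability starting from profiles that are already unstable for the Euler equations. In these works the boundary condition is invariant along the wall.

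We use several other known ideas. The choice $\alpha=2\nu$ makes the boundary vorticity vanish \cite{Kel}. Our Lyapunov functional is of Arnold type. Such functionals were applied to viscous flows by Marchioro \cite{Mar} and by Gallay and \v{S}ver\'ak \cite{GS}. Solving first with zero boundary vorticity, and recovering the true boundary condition afterwards, is the strategy of \cite{CLWZ,GMM}. The explicit displacement mode of a circular vortex is well known, see \cite{SR}. Finally, in a frame rotating with the fluid our fixed sensors sweep the wall, which resembles the mobile interior observers of \cite{BBJ}.

Our first contribution is a Tollmien-Schlichting instability produced by a dissipative feedback which may have rank one and arbitrarily small support. Such a feedback couples the Fourier modes, and the instability is uniform as $\mu\to\infty$. The second is a finite gain which gives global synchronisation for a family of flows with no smallness condition on the force. We know of no earlier result in which \eqref{eq:da} recovers an unstable flow, or loses a flow that the free model recovers.

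\subsection{Main results}
\noindent
Let $H$ be the space of divergence-free fields in $\rL^2(\Omega;\mathbb R^2)$ tangent to the boundary, and set $e_m=(2\pi)^{-1/2}e^{im\theta}$. We say that \emph{nudging fails} for the reference solution $u$ if there are $\varepsilon>0$ and a residual set of $v_0\in H$ such that
\[
\limsup_{t\to\infty}\|v(t)-u(t)\|_{\rL^2(\Omega)}\ge\varepsilon .
\]
For a steady reference solution, $L$ denotes the linearisation of the error equation at $w=0$.

\begin{thm}[Feedback-induced loss of synchronisation]\label{thm:loss}
Let $\mathcal I\subset\{2,3,\dots\}$ be finite and non-empty, and let $0<\vartheta\le1$. There are $\nu_0,c,C>0$ with the following property. For $0<\nu\le\nu_0$ and $\alpha=2\nu$, there is a real-analytic force $g_\nu$, with a steady solution $U_\nu$ of \eqref{eq:nse}, such that
\[
\|g_\nu\|_{\rL^\infty}\le C\nu^{5/6},\qquad \|U_\nu-x^\perp\|_{\rL^\infty}\le C\nu^{1/6},
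\]
and the following statements hold.
\begin{enumerate}[(i)]
\item Every solution of \eqref{eq:nse} converges exponentially to $U_\nu$ in $H$. Thus $\mu=0$ gives exponential synchronisation for all $u_0,v_0\in H$.
\item Let $\Gamma$, $P$, and $\mu$ satisfy
\begin{equation}\label{eq:visible}
\|Pe_m\|\ge\vartheta\|P\|\quad\text{for all }m\in\mathcal I,
\end{equation}
and $\mu\|P\|^2\ge C\nu^{2/3}$. Then $L$ has at least $2\,\#\mathcal I$ eigenvalues with real part at least $c\nu^{1/3}$, and nudging fails for every solution $u$ of \eqref{eq:nse}.
\end{enumerate}
\end{thm}

\noindent
Increasingly fine observations are modelled as in \cite{DP}. Cell averages and spectral projections are examples.

\begin{asu}[Dense observations]\label{asu:dense}
The operators $P_\delta$, $\delta>0$, have finite rank and are uniformly bounded, and $\|P_\delta f\|\to\|f\|_{\rL^2(\Gamma)}$ as $\delta\to0$ for each $f\in\rL^2(\Gamma)$.
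\end{asu}

\begin{cor}[Any prescribed gain]\label{cor:fixed}
Fix $\Gamma$ and $\mu_*>0$. Consider either
\begin{enumerate}[(a)]
\item one sensor $Pf=\int_\Gamma f\varphi$, with $0\ne\varphi\in\rL^2(\Gamma)$ and $\overline\Gamma\ne\partial\Omega$, or
\item the operators $P=P_\delta$, $\delta\le\delta_1$, of Assumption \ref{asu:dense}, with $\delta_1$ small.
\end{enumerate}
For every sufficiently small $\nu$, with $\alpha=2\nu$, there is a force for which $\mu=0$ synchronises all solutions, while nudging fails for every reference solution and every $\mu\ge\mu_*$.
\end{cor}

\noindent
These flows belong to an explicit family. Let $j_{n,k}$ be the $k$-th positive zero of the Bessel function $J_n$. For $\ell<j_{1,1}^2$ and $A>0$, set
\begin{equation}\label{eq:force}
g=\nu^2AF_\ell(|x|)\,x^\perp,\qquad
F_\ell(r)=\sum_{k\ge0}\frac{(-\ell r^2/4)^k}{k!\,(k+1)!}=\frac{2J_1(\sqrt\ell\,r)}{\sqrt\ell\,r}.
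\end{equation}
The restriction on $\ell$ says exactly that $F_\ell>0$ on $[0,1]$, and $A$ is proportional to the Grashof number. For this force, \eqref{eq:nse} has one steady solution of the form $U=\nu W(|x|)x^\perp$. We call it a \emph{Bessel vortex}.

\begin{thm}[Global synchronisation at the matched gain]\label{thm:matched}
Let $\ell<j_{1,1}^2$ and $A>0$, and let Assumption \ref{asu:dense} hold. There are $\alpha_0\in(0,2]$ and $\delta_0,C,\gamma>0$ with the following property. If $u=U$, $P=P_\delta$ with $\delta\le\delta_0$, $0<\alpha\le\alpha_0\nu$, and
\begin{equation}\label{eq:matched}
\alpha+\mu\frac{|\Gamma|}{2\pi}=2\nu,
\end{equation}
then
\[
\|v(t)-U\|_{\rL^2(\Omega)}\le Ce^{-\gamma\nu t}\|v_0-U\|_{\rL^2(\Omega)}
\qquad\text{for all }v_0\in H,\ t\ge0 .
\]
The rate $\gamma$ is independent of $A$, while the other constants may depend on $A$. If $\Gamma=\partial\Omega$, one can take $\alpha_0=2$.
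\end{thm}

\begin{thm}[Smaller and larger gains]\label{thm:other}
Let Assumption \ref{asu:dense} hold, and take $u=U$ and $P=P_\delta$.
\begin{enumerate}[(i)]
\item Let $\Gamma=\partial\Omega$ and $0<\eta<2$. There are $\ell\in(0,j_{1,1}^2)$ and $A_0>0$ such that, if $A\ge A_0$ and $\alpha+\mu\le(2-\eta)\nu$, then for all sufficiently small $\delta$ the operator $L$ has an eigenvalue with positive real part and nudging fails. In particular, taking $\mu=0$, the vortex is linearly unstable for \eqref{eq:nse}.
\item For every $\Gamma$ there are $\ell<0$ and $A,\mu_1,\delta_1>0$ such that nudging fails whenever $0<\alpha\le2\nu$, $\mu\ge\mu_1\nu$, and $\delta\le\delta_1$.
\end{enumerate}
\end{thm}

\noindent
Together, Theorems \ref{thm:matched} and \ref{thm:other} have three consequences for sufficiently fine observations.
\begin{enumerate}[(i)]
\item \emph{Unstable flows can be recovered.} For every arc $\Gamma$ there are linearly unstable steady flows, with arbitrarily large Grashof number and small friction, which \eqref{eq:da} recovers from every initial guess.
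\item \emph{The matched gain is minimal.} If $\Gamma=\partial\Omega$ and $0<\alpha\le2\nu$, then $2\nu-\alpha$ is the least gain that recovers every Bessel vortex.
\item \emph{Success is not monotone in the gain.} For every arc $\Gamma$ and small friction, there is a flow which is recovered at the matched gain and lost at all large gains.
\end{enumerate}
The results are restricted to the disc and to the forces \eqref{eq:force}. We do not determine the full set of successful gains, and we do not claim that the exponent $2/3$ is optimal.

\subsection{Organisation of the paper}
Section \ref{sec:setting} derives the error equation and a Lyapunov functional for the case of zero boundary vorticity. Section \ref{sec:modes} constructs the unstable eigenvalues. Section \ref{sec:sync} proves the main results. Appendix \ref{sec:appendix} contains an Airy function estimate and the passage from linear instability to the failure of nudging.

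\section{Bessel vortices and error equation}\label{sec:setting}

\subsection{Functional setting}
The substitution $u(t,x)=\nu\tilde u(\nu t,x)$ replaces $(\nu,\alpha,\mu,g)$ by $(1,\alpha/\nu,\mu/\nu,g/\nu^2)$ and divides eigenvalues by $\nu$. Unless stated otherwise, we assume from now on that
\[
\nu=1,\qquad 0<\alpha\le2 .
\]
We write $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ for the inner products of $\rL^2(\Omega)$ and $\rL^2(\partial\Omega)$, and $\|\cdot\|$ for the corresponding norms. In spectral arguments all spaces are complexified, and forms are antilinear in the last variable.

Let $V=H\cap\rH^1(\Omega)$. Every $z\in V$ equals $\nabla^\perp\psi=(-\partial_2\psi,\partial_1\psi)$ with $\psi\in\rH^2\cap\rH^1_0$, and then $\curl z=\Delta\psi$ and $z_\tau=\partial_r\psi$. Let $V_n$ be the subspace with stream functions of the form $\psi(r)e_n(\theta)$. Set $M=\mu P^*P$ and
\begin{align}
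a_\alpha(z,\phi)&=2(D(z),D(\phi))+\alpha\langle z_\tau,\phi_\tau\rangle
=(\curl z,\curl\phi)+(\alpha-2)\langle z_\tau,\phi_\tau\rangle,\label{eq:form}\\
a(z,\phi)&=a_\alpha(z,\phi)+\langle Mz_\tau,\phi_\tau\rangle .\notag
\end{align}
The second equality in \eqref{eq:form} is an integration by parts on a boundary of curvature one. Korn's inequality gives $a_\alpha(z,z)+\|z\|^2\ge c\|z\|_V^2$, uniformly in $\alpha$.

Let $b(z_1,z_2,\phi)=((z_1\cdot\nabla)z_2,\phi)$, and let $B(z_1,z_2)\in V'$ be the associated functional. With $\mathcal X(I)=\rL^\infty(I;H)\cap\rL^2(I;V)$, Ladyzhenskaya's inequality gives
\begin{equation}\label{eq:bilinear}
\|B(z_1,z_2)\|_{\rL^2(I;V')}\le C\|z_1\|_{\mathcal X(I)}\|z_2\|_{\mathcal X(I)} .
\end{equation}
Systems \eqref{eq:nse} and \eqref{eq:da} have unique global weak solutions for data in $H$, by \cite[Section 2]{DP}. The proof there uses only the boundedness of $P$.

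\subsection{The vortices and their linearisation}
We have $F_\ell''+3F_\ell'/r=-\ell F_\ell$. Let $h$ be the solution, regular at the origin, of
\[
h''+3h'/r=-AF_\ell,\qquad h(1)=0 .
\]
The Bessel vortex is
\begin{equation}\label{eq:vortex}
U=(W_1+h(r))x^\perp,\qquad W_1=\frac S\alpha,\qquad S=-h'(1)=A\int_0^1F_\ell\,r^3\dd r>0 .
\end{equation}
Thus $\alpha$ affects only the rigid rotation $W_1x^\perp$. The vorticity $\zeta=\curl U$ satisfies
\begin{equation}\label{eq:affine}
-\zeta'/r=AF_\ell=\ell h+AF_\ell(1).
\end{equation}
For $u=U$, the error solves
\begin{equation}\label{eq:error}
\ddt(w,\phi)+a(w,\phi)+b(U,w,\phi)+b(w,U,\phi)+b(w,w,\phi)=0,\qquad\phi\in V,
\end{equation}
and hence
\begin{equation}\label{eq:energy}
\frac12\ddt\|w\|^2+a(w,w)\le\|D(hx^\perp)\|_{\rL^\infty}\|w\|^2 .
\end{equation}

The linearised operator $L$ has compact resolvent and generates an analytic semigroup on $H$. Set
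\[
\fb_\lambda(z,\phi)=\lambda(z,\phi)+a_\alpha(z,\phi)+b(U,z,\phi)+b(z,U,\phi).
\]
Then $\lambda$ is an eigenvalue of $L$ if and only if some $z\in V\setminus\{0\}$ satisfies
\begin{equation}\label{eq:eig}
\fb_\lambda(z,\phi)+\langle Mz_\tau,\phi_\tau\rangle=0\qquad\text{for all }\phi\in V .
\end{equation}
The form $\fb_\lambda$ does not couple different spaces $V_n$. Put $\Delta_m=\partial_r^2+r^{-1}\partial_r-m^2r^{-2}$ and introduce the Orr-Sommerfeld operator
\[
\cL\psi=(\sigma+imh)\Delta_m\psi+imAF_\ell\,\psi-\Delta_m^2\psi,\qquad\sigma=\lambda+imW_1 .
\]
If $z=\nabla^\perp(\psi e_m)$ with $\psi e_m\in\rH^4\cap\rH_0^1$, and $\phi=\nabla^\perp\chi\in V$, integration by parts gives
\begin{equation}\label{eq:green}
\fb_\lambda(z,\phi)=-((\cL\psi)e_m,\chi)+\bigl(\Delta_m\psi(1)+(\alpha-2)\psi'(1)\bigr)\langle e_m,\phi_\tau\rangle .
\end{equation}

\subsection{Enstrophy balance at zero boundary vorticity}
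When $\alpha=2$ and $M=0$, the vorticity of the error vanishes on the wall. This gives a decay rate that does not depend on the amplitude.

\begin{lem}[Global decay]\label{lem:lyapunov}
Let $\ell<j_{1,1}^2$. Consider \eqref{eq:error} with $a=a_2$ and $U=(W_1+h)x^\perp$, where $W_1\in\mathbb R$ is arbitrary, and with the quadratic term multiplied by any $\rho\ge0$. There are $\gamma_\ell>0$, depending only on $\ell$, and $C=C(\ell,A)$ such that every solution satisfies
\[
\|w(t)\|\le Ce^{-\gamma_\ell t}\|w(0)\| .
\]
\end{lem}

\begin{proof}
The solution $w=\nabla^\perp\psi$ is smooth for $t>0$. Set $\omega=\Delta\psi$ and $q=\omega+\ell\psi$. By \eqref{eq:affine},
\[
\partial_t\omega+\rho\,w\cdot\nabla\omega+W_1\partial_\theta\omega+h\,\partial_\theta q+AF_\ell(1)\partial_\theta\psi=\Delta\omega,
\qquad\omega=\psi=0\text{ on }\partial\Omega .
\]
Each of the four transport terms is orthogonal to $q$ and to $1-r^2$. This follows from $w\cdot\nabla\psi=0$, $w\cdot x=-\partial_\theta\psi$, and $(\Delta\psi,\partial_\theta\psi)=0$. Put $\mathsf m_0=\int_\Omega\omega$ and $\mathsf m_1=\int_\Omega(1-r^2)\omega$. Then $\mathsf m_1'=-4\mathsf m_0$ and, for any constant $k_0$,
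\begin{equation}\label{eq:lyapunov}
\frac12\ddt\mathcal E(\omega)+\mathcal D(\omega)=0,
\end{equation}
where
\[
\mathcal E=\|\omega\|^2-\ell\|\nabla\psi\|^2+k_0\mathsf m_1^2,\qquad
\mathcal D=\|\nabla\omega\|^2-\ell\|\omega\|^2+4k_0\mathsf m_0\mathsf m_1 .
\]

Let $\lambda_k=j_{0,k}^2$ and $k_0=5\lambda_1^2/(16\pi)$. We claim that $\mathcal D\ge c_\ell\|\nabla\omega\|^2$ on $\rH^1_0$. The radial and non-radial parts decouple. On the latter, $\mathsf m_0=0$ and $\|\nabla\omega\|^2\ge j_{1,1}^2\|\omega\|^2$, so the claim holds.

Expand a radial $\omega$ as $\sum\omega_kf_k$ in the orthonormal radial Dirichlet eigenfunctions. With suitable signs,
\[
\int_\Omega f_k=2\sqrt\pi\,\lambda_k^{-1/2},\qquad\int_\Omega(1-r^2)f_k=8\sqrt\pi\,\lambda_k^{-3/2}.
\]
We use $5<\lambda_1<5.8$, $\lambda_2>30$, $j_{1,1}^2<15$, and Rayleigh's sum $\sum\lambda_k^{-2}=1/32$, see \cite[Chapter XV]{Wat}. Let $\Sigma^2=\sum_{k\ge2}\lambda_k\omega_k^2$. Then $4k_0\mathsf m_0\mathsf m_1=20(\omega_1+s_0)(\omega_1+s_1)$, where by the Cauchy-Schwarz inequality
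\[
|s_0|\le\Bigl(\frac{\lambda_1}{32}-\frac1{\lambda_1}\Bigr)^{1/2}\Sigma\le\frac\Sigma{10},\qquad
|s_1|\le\frac{\lambda_1}{\lambda_2}\,\frac\Sigma{10}\le\frac\Sigma{50}.
\]
Consequently
\[
\mathcal D\ge-10\omega_1^2+\tfrac12\Sigma^2+20(\omega_1+s_0)(\omega_1+s_1)
\ge10\omega_1^2-2.4|\omega_1|\Sigma+0.46\,\Sigma^2 .
\]
The last form is positive definite, which proves the claim.

Identity \eqref{eq:lyapunov} also holds along the Dirichlet heat flow. Hence
\[
C_\ell\|\omega\|^2\ge\mathcal E(\omega)=2\int_0^\infty\mathcal D(e^{t\Delta}\omega)\dd t\ge c_\ell\|\omega\|^2 .
\]
It follows from \eqref{eq:lyapunov} that $\|\omega(t)\|\le C_\ell e^{-\gamma_\ell(t-t_0)}\|\omega(t_0)\|$ for $t\ge t_0>0$. Finally, \eqref{eq:energy} gives $\|w(t)\|\le C\|w(0)\|$ on $[0,1]$, and a time $t_0\in(0,1)$ with $\|\omega(t_0)\|\le C\|w(0)\|$.
\end{proof}

\noindent
The same cancellation turns approximate Orr-Sommerfeld solutions into exact ones.

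\begin{lem}[Corrector estimate]\label{lem:corrector}
Let $m\ge1$ and $\re\sigma>0$. Suppose that either $\ell=-K^2$ with $K\ge1$, or $0<\ell<j_{1,1}^2$ and $K=1$. For each $R\in\rL^2(r\dd r)$, the problem
\[
\cL\tilde\psi=R,\qquad\tilde\psi(1)=\Delta_m\tilde\psi(1)=0,\qquad\tilde\psi e_m\in\rH^4(\Omega),
\]
has a unique solution. The solution operator is holomorphic in $\sigma$, and
\[
|\tilde\psi'(1)|\le\frac{C}{K^{1/2}\re\sigma}\,\bigl\|(1+K(1-r))R\bigr\|_{\rL^2(r\dd r)} .
\]
The constant $C$ is absolute in the first case and depends only on $\ell$ in the second.
\end{lem}

\begin{proof}
Set $\psi=\tilde\psi e_m$, $\omega=\Delta\psi$, and $q=\omega+\ell\psi$. By \eqref{eq:affine},
\[
\sigma\omega+imhq+imAF_\ell(1)\psi-\Delta\omega=Re_m .
\]
The numbers $(hq,q)$ and $(\psi,q)$ are real. Since $m\ge1$, we have $(-\Delta\omega,q)=\|\nabla\omega\|^2-\ell\|\omega\|^2\ge0$ and
\[
Q:=(\omega,q)=\|\omega\|^2-\ell\|\nabla\psi\|^2\ge c\bigl(\|\omega\|^2+K^2\|\nabla\psi\|^2\bigr).
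\]
Pairing the equation with $q$ and using Hardy's inequality $\|\psi/(1-r)\|\le C\|\nabla\psi\|$, we get
\[
Q\re\sigma\le|(Re_m,q)|\le C\|(1+K(1-r))R\|_{\rL^2(r\dd r)}\,Q^{1/2}.
\]
Rellich's identity gives $|\tilde\psi'(1)|^2=2\re(\omega,x\cdot\nabla\psi)\le CQ/K$. This proves the estimate and uniqueness. Existence and holomorphy follow from the Fredholm alternative.
\end{proof}

\section{Unstable modes generated by boundary feedback}\label{sec:modes}

\subsection{The resonant mode}
We use the entire function
\[
\cA(\xi)=\int_0^\infty t\Ai(\xi+t)\dd t,\qquad\cA''=\Ai,\qquad\cA(0)=-\Ai'(0)>0 .
\]
This function and its derivatives decay faster than any exponential in the sector $|\arg\xi|\le\pi/4$.

Fix $m\ge2$, $\Lambda>0$, and a closed disc $\mathcal O\subset\{\re s>0\}$. For large $K$ and $s\in\mathcal O$, choose
\begin{equation}\label{eq:scaling}
\ell=-K^2,\qquad AF_\ell(1)=\Lambda K^7,\qquad\lambda=K^4s-imW_1 .
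\end{equation}
Until the end of Section \ref{sec:coupling}, constants may depend on $m$, $\Lambda$, and $\mathcal O$, but not on $K$, $s$, or $\alpha\in(0,2]$. With $I_n$ the modified Bessel functions, set
\[
F=\frac{F_\ell}{F_\ell(1)}=\frac{I_1(Kr)}{rI_1(K)},\qquad X=1-F,\qquad Y=K(1-r),\qquad Z=KX .
\]
Then $h=\Lambda K^5X$ and $F'=K\mathsf pF$, where $\mathsf p=I_2(Kr)/I_1(Kr)\in[0,1)$.

On $[\frac12,1]$ we have $\mathsf p=1+O(K^{-1})$. The equation $\mathsf p'=K(1-\mathsf p^2)-3\mathsf p/r$ then gives $\mathsf p^{(j)}=O(K^{j-1})$ there for $1\le j\le3$. In particular,
\begin{equation}\label{eq:F}
F\le e^{-Y/2}\ \text{ on }[\tfrac12,1],\qquad W_1=\alpha^{-1}\Lambda K^6\mathsf p(1)\ge cK^6 .
\end{equation}
The function $F(|x|)$ is a positive multiple of $\int_{\mathbb S^3}e^{K(x_1\xi_1+x_2\xi_2)}\dd\xi$. Its derivatives of order $j$ are therefore bounded by $K^jF$, and are exponentially small on $|x|\le\frac12$.

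Our aim is to compute the response of each Fourier mode to a tangential stress, that is, to find $z_n\in V_n$ and $G_n\in\mathbb C$ with
\begin{equation}\label{eq:response}
\fb_\lambda(z_n,\phi)=\langle e_n,\phi_\tau\rangle\quad\text{for all }\phi\in V,\qquad(z_n)_\tau=G_ne_n .
\end{equation}
For the mode $n=m$, define
\[
k=e^{i\pi/6}(m\Lambda)^{1/3},\qquad E(Z)=\cA(kZ+s/k^2),\qquad d=\frac s{im\Lambda}+m-1,
\]
so that $E''''=(s+im\Lambda Z)E''$, and put
\[
\mathcal G(s)=\frac{E(0)-dE'(0)}{dE''(0)} .
\]
This function is holomorphic for $\re s>0$. Indeed, $d\ne0$ there, and $s/k^2$ avoids the negative real axis, which contains all zeros of $\Ai$.

\begin{lem}[Resonant response]\label{lem:resonant}
For large $K$, problem \eqref{eq:response} with $n=m$ has a solution for which $G_m$ is holomorphic near $\mathcal O$ and
\[
K^2G_m(s)=\mathcal G(s)+O(K^{-1/2})\qquad\text{on }\mathcal O .
\]
\end{lem}

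\begin{proof}
Write $\cL=K^4s\Delta_m+im\Lambda K^5\mathcal R-\Delta_m^2$, where $\mathcal R=X\Delta_m+K^2F$. With $\Theta(X)=X\log(X+K^{-1})$, we define a slow and a fast profile by
\[
\psi_{\rm s}=r^m\Bigl(X+\frac{d-(m-1)\Theta(X)}K\Bigr),\qquad\psi_{\rm f}=\frac{r^m}KE(Z).
\]
Both become smooth functions on $\overline\Omega$ after multiplication by $e_m$.

\emph{Step $1$: a differentiation formula.} We work on $[\frac12,1]$. Let $\partial_*=(1-X)\frac{\mathrm d}{\mathrm dX}$, so that $\partial_r=-K\mathsf p\,\partial_*$ on functions of $X$. Since $\Delta_m(r^mf)=r^m(f''+(2m+1)f'/r)$, the bounds on $\mathsf p$ give, for $j=1,2$,
\begin{equation}\label{eq:chain}
\Delta_m^j\bigl(r^m\Phi(X)\bigr)=K^{2j}r^m\Bigl(\partial_*^{2j}\Phi+O(K^{-1}F)\sum_{l=1}^{2j}|\Phi^{(l)}|\Bigr).
\end{equation}
We measure errors with the weight $\mathsf e=(1+Y)F/(1+Z)$. As $Z\le K$, we have $(1+Y)F/K\le2\mathsf e$.

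\emph{Step $2$: the slow profile.} Direct differentiation gives
\[
X\Theta''=1-(1+Z)^{-2},\qquad X\Theta'-\Theta=\frac{XZ}{1+Z},
\]
and
\[
|\Theta'|+|\Theta''|\le\frac{CK}{1+Z},\qquad|\Theta'''|+|\Theta''''|\le\frac{CK^3}{1+Z}.
\]
Using $F''+3F'/r=K^2F$ for the second identity below, and \eqref{eq:chain} for the third, we find
\begin{align*}
\mathcal R(r^m)&=K^2r^mF,\\
\mathcal R(r^mX)&=-2(m-1)K\mathsf p\,r^{m-1}XF=-2(m-1)Kr^mXF+O(K\mathsf e),\\
\mathcal R(r^m\Theta)&=K^2r^m(1-2X)F+O(K^2\mathsf e).
\end{align*}
By the choice of $d$, it follows that $im\Lambda K^5\mathcal R\psi_{\rm s}=K^6s\,r^mF+O(K^6\mathsf e)$. Formula \eqref{eq:chain} also gives
\begin{equation}\label{eq:slow}
\Delta_m\psi_{\rm s}=-K^2r^mF+O(K^2\mathsf e),\qquad\Delta_m^2\psi_{\rm s}=O(K^6\mathsf e).
\end{equation}
The leading terms cancel, and $\cL\psi_{\rm s}=O(K^6\mathsf e)$.

\emph{Step $3$: the fast profile.} From \eqref{eq:chain}, the identity $F=1-Z/K$, and the decay of $E$, we obtain
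\begin{equation}\label{eq:fast}
\begin{aligned}
\Delta_m\psi_{\rm f}&=K^3r^mF\bigl(E''+O(K^{-1}e^{-Z})\bigr),\\
\Delta_m^2\psi_{\rm f}&=K^7r^mF\bigl(E''''+O(K^{-1}e^{-Z})\bigr).
\end{aligned}
\end{equation}
Since $\sigma+imh=K^4(s+im\Lambda Z)$, the terms of order $K^7$ in $\cL\psi_{\rm f}$ cancel. Hence $\cL\psi_{\rm f}=O(K^6F(1+Z)e^{-Z})=O(K^6\mathsf e)$.

\emph{Step $4$: the exact solution.} The function $\psi_{\rm a}=E(0)\psi_{\rm s}-d\psi_{\rm f}$ vanishes at $r=1$. Since $\Delta_mr^m=0$, every term of $\cL\psi_{\rm a}$ contains $F$ or one of its derivatives. Thus $\cL\psi_{\rm a}$ is exponentially small on $[0,\frac12]$. On $[\frac12,1]$, \eqref{eq:F} gives $Z\ge cK\min(Y,1)$, so
\[
\int_{1/2}^1(1+Y)^2\mathsf e^2\dd r\le\frac1K\int_0^\infty\frac{(1+Y)^4e^{-Y}}{(1+cK\min(Y,1))^2}\dd Y\le\frac C{K^2}.
\]
Therefore $\|(1+Y)\cL\psi_{\rm a}\|_{\rL^2(r\dd r)}\le CK^5$. Apply Lemma \ref{lem:corrector} with $R=\cL\psi_{\rm a}$. As $\re\sigma\ge cK^4$, it gives $\tilde\psi'(1)=O(K^{1/2})$.

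The function $\psi=\psi_{\rm a}-\tilde\psi$ is holomorphic in $s$ and satisfies $\cL\psi=0$ and $\psi(1)=0$. We have $\psi_{\rm s}'(1)=-K+O(\log K)$ and $\psi_{\rm f}'(1)=-KE'(0)+O(1)$. Together with \eqref{eq:slow} and \eqref{eq:fast}, this yields
\[
\psi'(1)=-K\bigl(E(0)-dE'(0)\bigr)+O(K^{1/2}),\qquad\Delta_m\psi(1)=-K^3dE''(0)+O(K^2).
\]
By \eqref{eq:green}, we obtain $z_m$ on dividing $\nabla^\perp(\psi e_m)$ by $\Delta_m\psi(1)+(\alpha-2)\psi'(1)$.
\end{proof}

\noindent
A zero of $G_m$ corresponds to a mode that does not slip on the wall. The next lemma locates such a zero in the right half-plane.

\begin{lem}[The Tollmien-Schlichting root]\label{lem:root}
For all sufficiently large $\Lambda$, the function $\mathcal G$ has an isolated zero with $\re s>0$.
\end{lem}

\begin{proof}
Put $s=-im(m-1)\Lambda+\sqrt\Lambda\,\xi$, with $\xi$ in a compact subset of the open right half-plane. As $\Lambda\to\infty$, we have $|s/k^2|\to\infty$ and $|\arg(s/k^2)|<5\pi/6$. Lemma \ref{lem:airy} gives $E'(0)\ne0$ and $E(0)/E'(0)=-s^{-1/2}(1+o(1))$. Hence, locally uniformly in $\xi$,
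\[
im\sqrt\Lambda\Bigl(d-\frac{E(0)}{E'(0)}\Bigr)=\xi+im\sqrt\Lambda\,s^{-1/2}(1+o(1))\longrightarrow\xi-e^{-i\pi/4}\sqrt{\frac m{m-1}} .
\]
The limit has a simple zero with positive real part, and Hurwitz's theorem applies.
\end{proof}

\subsection{The non-resonant modes}
In the frame rotating with angular velocity $W_1$, the modes $n\ne m$ are driven at a very high frequency. Their response is therefore small and dissipative.

\begin{lem}[Non-resonant response]\label{lem:nonresonant}
For large $K$ and all $n\in\mathbb Z\setminus\{m\}$, problem \eqref{eq:response} has a unique solution. It is holomorphic near $\mathcal O$ and, uniformly in $n$,
\[
\re\frac1{G_n}\ge cK^3,\qquad\|z_n\|_V\le C .
\]
\end{lem}

\begin{proof}
Let $\sigma_n=K^4s+i(n-m)W_1$. By \eqref{eq:F}, $|\sigma_n|\ge c(1+|n|)K^6$. On $V_n$ we split $\fb_\lambda=\fb^0+\fb^1$, where $\fb^0(z,\phi)=\sigma_n(z,\phi)+a_\alpha(z,\phi)$. For $z=\nabla^\perp\psi$ and $\phi=\nabla^\perp\chi$,
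\[
\fb^1(z,\phi)=in\int_\Omega\bigl(h\nabla\psi\cdot\nabla\bar\chi+h'\,\partial_r\psi\,\bar\chi-AF_\ell\,\psi\bar\chi\bigr)\dd x .
\]
We have $|h|+(1-r)|h'|+(1-r)^2AF_\ell\le CK^5$. Set $\|z\|_n^2=|\sigma_n|\|z\|^2+a_\alpha(z,z)$. Hardy's inequality and $\re\sigma_n>0$ give
\[
|\fb^1(z,\phi)|\le CK^{-1}\|z\|_n\|\phi\|_n,\qquad|\fb^0(z,z)|\ge2^{-1/2}\|z\|_n^2 .
\]
By the Lax-Milgram lemma, \eqref{eq:response} is uniquely solvable, holomorphically in $s$. Let $z_n^0$ and $G_n^0$ solve the same problem for $\fb^0$. Then $\|z_n^0\|_n^2\le\sqrt2|G_n^0|$ and $\|z_n-z_n^0\|_n\le CK^{-1}\|z_n^0\|_n$. Consequently
\begin{equation}\label{eq:compare}
|G_n-G_n^0|=|\fb^0(z_n^0,z_n-z_n^0)|\le CK^{-1}|G_n^0| .
\end{equation}

The stream function of $z_n^0$ is a multiple of $\bigl(I_{|n|}(\sqrt{\sigma_n}\,r)/I_{|n|}(\sqrt{\sigma_n})-r^{|n|}\bigr)e_n$. The recurrence relation and the product formula for Bessel functions give
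\[
\frac1{G_n^0}=\alpha-2+\frac{\sqrt{\sigma_n}\,I_{|n|}(\sqrt{\sigma_n})}{I_{|n|+1}(\sqrt{\sigma_n})}
=\alpha+2|n|+2\sum_{l\ge1}\frac{\sigma_n}{\sigma_n+j_{|n|+1,l}^2}.
\]
By monotonicity and interlacing of the zeros, $l\pi\le j_{|n|+1,l}\le(l+|n|+1)\pi$, see \cite[Chapter XV]{Wat}. The $l$-th term of the series has positive real part and modulus at most $\sqrt2|\sigma_n|/(|\sigma_n|+l^2\pi^2)$. Its real part is at least $1/4$ when $j_{|n|+1,l}^2\le|\sigma_n|$, which holds for at least $|\sigma_n|^{1/2}/\pi-|n|-2$ indices. Hence
\[
c\bigl(|n|+|\sigma_n|^{1/2}\bigr)\le\re\frac1{G_n^0}\le\frac1{|G_n^0|}\le C\bigl(|n|+|\sigma_n|^{1/2}\bigr).
\]
By \eqref{eq:compare}, the same bounds hold for $G_n$ when $K$ is large. Finally, $\|z_n\|_V^2\le C\|z_n\|_n^2\le C|G_n^0|\le C$.
\end{proof}

\subsection{Feedback-induced instability}\label{sec:coupling}
We now eliminate the non-resonant modes. Because their response is dissipative, no upper bound on the gain is needed.

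\begin{prop}[Instability at strong gain]\label{prop:strong}
Let $\mathcal I$ and $\vartheta$ be as in Theorem \ref{thm:loss}. There are $\Lambda,K_0,C_1,c>0$ with the following property. Let $K\ge K_0$ and $0<\alpha\le2$, and let $\ell$ and $A$ be given by \eqref{eq:scaling}. If \eqref{eq:visible} holds and $\mu\|P\|^2\ge C_1K^2$, then $L$ has at least $2\,\#\mathcal I$ eigenvalues with real part at least $cK^4$.
\end{prop}

\begin{proof}
Choose $\Lambda$ so that Lemma \ref{lem:root} applies to every $m\in\mathcal I$. Fix such an $m$. Choose $\mathcal O$ so that $\mathcal G$ has a zero inside $\mathcal O$ and none on $\partial\mathcal O$.

Define an operator $\mathsf G$ on $\rL^2(\partial\Omega)$ by $\mathsf Ge_m=0$ and $\mathsf Ge_n=G_ne_n$ for $n\ne m$. By Lemma \ref{lem:nonresonant}, it is bounded and holomorphic in $s$, and $\re\langle\mathsf Gf,f\rangle\ge cK^3\|\mathsf Gf\|^2$. Let $N=M^{1/2}$. Then $I+N\mathsf GN$ is invertible, and we set
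\[
y=(I+N\mathsf GN)^{-1}Ne_m,\qquad f=Ny,\qquad\beta=\langle f,e_m\rangle .
\]
Since $Ne_m=y+N\mathsf Gf$, we have
\[
\re\beta\ge\|y\|^2+cK^3\|\mathsf Gf\|^2,\qquad
\|Ne_m\|^2\le\bigl(1+CK^{-3}\|N\|^2\bigr)\re\beta .
\]
Moreover, $\|N\|^2=\mu\|P\|^2\ge C_1K^2$ and $\|Ne_m\|\ge\vartheta\|N\|$. Thus $\beta\ne0$ and
\[
\frac{K^2}{|\beta|}\le\frac1{\vartheta^2}\Bigl(\frac1{C_1}+\frac CK\Bigr).
\]
If $C_1$ and $K$ are large, Lemma \ref{lem:resonant} and Rouch\'e's theorem give $s\in\mathcal O$ with $G_m+1/\beta=0$.

For this $s$, let $z=\sum_n\langle f,e_n\rangle z_n$. The series is orthogonal and converges in $V$. By \eqref{eq:response},
\[
\fb_\lambda(z,\phi)=\langle f,\phi_\tau\rangle,\qquad z_\tau=\mathsf Gf+\beta G_me_m=\mathsf Gf-e_m\ne0 .
\]
Furthermore, $Mz_\tau=N(N\mathsf Gf-Ne_m)=-Ny=-f$. Hence $z$ solves \eqref{eq:eig}, and $\lambda=K^4s-imW_1$ is an eigenvalue. So is $\bar\lambda$, because $L$ is real. Since $W_1\ge cK^6$, the $2\,\#\mathcal I$ numbers obtained in this way are distinct.
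\end{proof}

\begin{rem}[The mixed-boundary limit]
Take $P=I$ on $\rL^2(\Gamma)$, fix $K$ and $\alpha$, and let $\mu\to\infty$. The eigenvalues above stay in a compact subset of the open right half-plane. Testing \eqref{eq:eig} with a normalised eigenfunction bounds $\|z\|_V^2+\mu\|z_\tau\|^2_{\rL^2(\Gamma)}$. Along a subsequence we obtain an unstable mode that vanishes on $\Gamma$ and satisfies the Navier condition elsewhere. Thus the mixed boundary condition which maximises the gap in \cite{DP} is itself destabilising here, however short the arc is.
\end{rem}

\subsection{Instability below the matched gain}
A different mode is unstable when the total friction is too small.

\begin{prop}[Instability at weak gain]\label{prop:weak}
Let $0<\eta<2$. There are $\ell\in(0,j_{1,1}^2)$ and $A_0,c>0$ such that, if $A\ge A_0$, $M=\mu I$, and $\alpha+\mu\le2-\eta$, then $L$ has an eigenvalue with real part at least $cA^{1/3}$.
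\end{prop}

\begin{proof}
The ratio $\varrho=AF_\ell(1)/S$ does not depend on $A$ and tends to zero as $\ell\uparrow j_{1,1}^2$. Fix $\ell$ with $\varrho\le\eta/2$. Take $m=1$, $\epsilon=S^{-1/3}$, and $\sigma=s/\epsilon$, with $s$ in a compact subset of the open right half-plane. In this proof we set
\[
\psi_{\rm s}=S^{-1}r\bigl(h-i(\sigma+\ell)\bigr),\qquad\psi_{\rm f}=\epsilon^2rE(Z),\qquad Z=\epsilon^2h,\qquad E(Z)=\cA(e^{i\pi/6}Z).
\]
Since $\Delta_1(rh)=-ArF_\ell$ and $\Delta_1(rF_\ell)=-\ell rF_\ell$, we have $\cL\psi_{\rm s}=0$ exactly.

The function $\epsilon Z=h/S$ is independent of $A$, smooth on $\overline\Omega$, and comparable to $1-r$. Its derivative at $r=1$ is $-1$. Therefore
\[
\Delta_1\psi_{\rm f}=r\bigl(E''+O(\epsilon e^{-Z})\bigr),\qquad\Delta_1^2\psi_{\rm f}=\epsilon^{-2}r\bigl(E''''+O(\epsilon e^{-Z})\bigr).
\]
As $E''''=iZE''$, we get $\cL\psi_{\rm f}=O(\epsilon^{-1}(1+Z)e^{-Z})$, which has norm $O(\epsilon^{-1/2})$ in $\rL^2(r\dd r)$.

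The combination $\psi_{\rm a}=\psi_{\rm s}+i(s+\epsilon\ell)\psi_{\rm f}/E(0)$ vanishes at $r=1$. Lemma \ref{lem:corrector}, applied to $R=\cL\psi_{\rm a}$, gives a corrector with $\tilde\psi'(1)=O(\epsilon^{1/2})$. The function $\psi=\psi_{\rm a}-\tilde\psi$ is holomorphic in $s$, solves $\cL\psi=0$, and satisfies
\[
\psi(1)=0,\qquad\psi'(1)=-1+O(\epsilon^{1/2}),\qquad\Delta_1\psi(1)=-\varrho+is\frac{E''(0)}{E(0)}+O(\epsilon).
\]
By \eqref{eq:green}, it yields an eigenfunction if $\Delta_1\psi(1)+(\alpha+\mu-2)\psi'(1)=0$. This equation reads
\[
2-\alpha-\mu-\varrho-e^{-i\pi/6}\frac{\Ai(0)}{|\Ai'(0)|}\,s+O(\epsilon^{1/2})=0 .
\]
Since $\eta/2\le2-\alpha-\mu-\varrho\le2$, the root of the leading part lies in a fixed compact subset of the open right half-plane. Rouch\'e's theorem gives an exact root with $\re s\ge c$ for large $A$, uniformly in $\alpha$ and $\mu$. Finally, $\re\lambda=\re s/\epsilon$.
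\end{proof}

\section{Failure and success of synchronisation}\label{sec:sync}

\subsection{Strong and weak gains}
We combine the eigenvalues of Section \ref{sec:modes} with Lemma \ref{lem:failure}.

\begin{proof}[Proof of Theorem \ref{thm:loss}]
Take $\Lambda$ from Proposition \ref{prop:strong}, define $K$ by $\nu\Lambda K^6=2$, and choose $\ell$ and $A$ as in \eqref{eq:scaling}. In the original variables, \eqref{eq:force} and \eqref{eq:vortex} become
\[
g_\nu=2\nu KF(r)\,x^\perp,\qquad U_\nu=\bigl(\mathsf p(1)+2K^{-1}X\bigr)x^\perp .
\]
These fields obey the stated bounds. Part (i) is Lemma \ref{lem:lyapunov}. Proposition \ref{prop:strong} applies when $\mu\|P\|^2\ge C_1\nu K^2$ and gives eigenvalues with real part at least $c\nu K^4$. These two quantities are constant multiples of $\nu^{2/3}$ and $\nu^{1/3}$. By (i), Lemma \ref{lem:failure} applies to every reference solution.
\end{proof}

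\begin{proof}[Proof of Corollary \ref{cor:fixed}]
In case (a), the extension of $\varphi$ by zero vanishes on an arc, so it is not a trigonometric polynomial. As $\varphi$ is real, $Pe_m\ne0$ for some $m\ge2$, and \eqref{eq:visible} holds with $\mathcal I=\{m\}$ and some $\vartheta>0$. In case (b), $\|P_\delta e_2\|^2\to|\Gamma|/2\pi$. Hence, for small $\delta$, \eqref{eq:visible} holds with $\mathcal I=\{2\}$ and a fixed $\vartheta$, and $\|P_\delta\|$ is bounded below. In both cases $\mu_*\|P\|^2\ge C\nu^{2/3}$ for small $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:other}]
For (i), polarisation shows that $P_\delta^*P_\delta\to I$ in the weak operator topology. The trace map $V\to\rL^2(\partial\Omega)$ is compact, so the feedback terms converge in operator norm from $V$ to $V'$. The resolvents then converge in norm, and the isolated eigenvalue of Proposition \ref{prop:weak} persists for small $\delta$. For (ii), apply Proposition \ref{prop:strong} with $\mathcal I=\{2\}$, $K=K_0$, and $\vartheta$ as in the preceding proof. Lemma \ref{lem:failure} completes both parts.
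\end{proof}

\subsection{The matched gain}
In the rotating frame, the feedback averages to a uniform friction $\mu|\Gamma|/2\pi$. Condition \eqref{eq:matched} makes the averaged problem the one in Lemma \ref{lem:lyapunov}.

\begin{proof}[Proof of Theorem \ref{thm:matched}]
Under \eqref{eq:matched}, the operators $M$ are bounded uniformly in $\alpha$ and $\delta$.

\emph{Step $1$: large errors decrease.} Decompose $z\in V$ orthogonally as $z=\xi x^\perp+z_\perp$ with $\xi\in\mathbb R$. Korn's inequality modulo rigid motions gives $\|z_\perp\|_V\le C\|D(z)\|$, see \cite[Appendix A]{DP}. Also,
\[
a(x^\perp,x^\perp)=2\pi\alpha+\mu\|P_\delta1\|^2\to4\pi\qquad\text{as }\delta\to0,
\]
uniformly in $\alpha$. The triangle inequality for the seminorm $a(\cdot,\cdot)^{1/2}$ then gives $\xi^2\le Ca(z,z)$. Hence $a(z,z)\ge\kappa\|z\|^2$ for small $\delta$, with $\kappa>0$ independent of $\alpha$, $\delta$, and $A$.

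Test \eqref{eq:error} with $z=w+hx^\perp=v-W_1x^\perp$. The trilinear terms add up to $b(v,v,z)-b(U,U,z)$. This vanishes, because $b(v,v,v)=b(v,v,x^\perp)=0$ and $(U\cdot\nabla)U$ is a gradient. It follows that
\[
\ddt\|z\|^2+\kappa\|z\|^2\le a(hx^\perp,hx^\perp)=2\|D(hx^\perp)\|^2 .
\]
Thus, with $R_0$ independent of $\alpha$ and $\delta$,
\begin{equation}\label{eq:absorbing}
\|w(t)\|\le e^{-\kappa t/2}\|w(0)\|+R_0 .
\end{equation}

\emph{Step $2$: reduction to a contraction.} Set $\gamma=\min(\gamma_\ell/2,\kappa/4)$, and let $T\ge1$ be a large time, fixed in Step 4. We claim that every solution satisfies
\begin{equation}\label{eq:contraction}
\|w(T)\|\le e^{-\gamma T}\|w(0)\|
\end{equation}
if $\delta$ is small and, in the case $\Gamma\ne\partial\Omega$, $\alpha$ is small. Since \eqref{eq:error} is autonomous, the theorem follows by iterating \eqref{eq:contraction} and using \eqref{eq:energy}.

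Suppose that the claim is false. Then there are solutions $w_j$ violating \eqref{eq:contraction}, with $\delta_j\to0$, and with $\alpha_j\to0$ if $\Gamma\ne\partial\Omega$. By \eqref{eq:absorbing}, the numbers $\rho_j=\|w_j(0)\|>0$ are bounded. We may assume that $\rho_j\to\rho\ge0$.

\emph{Step $3$: averaging.} Let $\psi_j$ be the stream function of $w_j$, let $W_{1,j}=S/\alpha_j$, and let $\hat w_j$ have stream function $\rho_j^{-1}\psi_j(t,r,\theta+W_{1,j}t)$. Then $\|\hat w_j(0)\|=1$ and
\begin{multline*}
\ddt(\hat w_j,\phi)+a_2(\hat w_j,\phi)+\langle Q_j(t)(\hat w_j)_\tau,\phi_\tau\rangle\\
+b(hx^\perp,\hat w_j,\phi)+b(\hat w_j,hx^\perp,\phi)+\rho_jb(\hat w_j,\hat w_j,\phi)=0 .
\end{multline*}
The operators $Q_j(t)$ are uniformly bounded. By \eqref{eq:matched}, their matrix entries are
\[
\langle Q_j(t)e_n,e_l\rangle=
\begin{cases}
\mu_j\bigl(\|P_{\delta_j}e_n\|^2-|\Gamma|/2\pi\bigr),&n=l,\\
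\mu_je^{i(l-n)W_{1,j}t}\langle P_{\delta_j}^*P_{\delta_j}e_n,e_l\rangle,&n\ne l .
\end{cases}
\]
The diagonal entries tend to zero. If $\Gamma=\partial\Omega$, so do the others, by polarisation. Otherwise $W_{1,j}\to\infty$, and they tend to zero weakly-$*$ in $\rL^\infty(0,T)$. In either case $Q_j\to0$ in the weak operator topology of $\rL^2((0,T)\times\partial\Omega)$.

\emph{Step $4$: passage to the limit.} By \eqref{eq:energy} and \eqref{eq:bilinear}, $\hat w_j$ is bounded in $\mathcal X(0,T)$ and $\hat w_j'$ is bounded in $\rL^2(0,T;V')$. By the Aubin-Lions lemma, a subsequence converges strongly in $\rL^2(0,T;\rH^{3/4}(\Omega))$ to some $\hat w$. The traces converge strongly as well, so the term containing $Q_j$ disappears in the limit. Hence $\hat w$ solves the equation of Lemma \ref{lem:lyapunov} with $W_1=0$, and $\|\hat w(0)\|\le1$. Using \eqref{eq:energy} on $[T-1,T]$, we obtain
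\[
e^{-2\gamma T}\le\limsup_{j\to\infty}\|\hat w_j(T)\|^2\le C\int_{T-1}^T\|\hat w\|^2\dd t\le C'e^{-2\gamma_\ell T},
\]
where $C'$ depends only on $\ell$ and $A$. Since $\gamma<\gamma_\ell$, this is false for large $T$.
\end{proof}

\appendix
\section{Auxiliary analytical results}\label{sec:appendix}

\subsection{An Airy function estimate}

\begin{lem}\label{lem:airy}
As $\xi\to\infty$ in the sector $|\arg\xi|\le5\pi/6$, one has $\cA'(\xi)\ne0$ and, uniformly, $\cA(\xi)/\cA'(\xi)=-\xi^{-1/2}(1+o(1))$.
\end{lem}

\begin{proof}
In this sector $\Ai'(\xi)/\Ai(\xi)=-\xi^{1/2}(1+o(1))$ uniformly \cite[Section 9.7]{NIST}. For $t\ge0$, the point $\xi+t$ lies in the sector and $|\xi+t|\ge|\xi|/2$. Integrating the logarithmic derivative, we see that the ratio $\Ai(\xi+|\xi|^{-1/2}t)/\Ai(\xi)$ is bounded in modulus by $e^{-ct}$. For fixed $t$, it differs from $\exp(-te^{i(\arg\xi)/2})$ by $o(1)$. Dominated convergence gives
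\[
\cA(\xi)=\xi^{-1}\Ai(\xi)(1+o(1)),\qquad\cA'(\xi)=-\int_0^\infty\Ai(\xi+t)\dd t=-\xi^{-1/2}\Ai(\xi)(1+o(1)).\qedhere
\]
\end{proof}

\subsection{From linear instability to the failure of nudging}
The next proof is a standard cone argument, compare \cite{Hen}. It uses the following backward uniqueness theorem \cite{BT}, see also \cite[Chapter III, Section 6]{Tem}. Let $\mathsf A$ be a positive self-adjoint operator on $H$ with form domain $V$. If $\phi\in\rL^\infty(0,T;V)\cap\rL^2(0,T;D(\mathsf A))$ satisfies $\|\phi'+\mathsf A\phi\|\le f(t)\|\phi\|_V$ with $f\in\rL^2(0,T)$, and $\phi(T)=0$, then $\phi\equiv0$.

\begin{lem}\label{lem:failure}
Let $U$ be a Bessel vortex for which $L$ has an eigenvalue with positive real part. Then nudging fails for every solution $u$ of \eqref{eq:nse} that converges to $U$ in $H$.
\end{lem}

\begin{proof}
\emph{Step $1$: an expanding cone.} The operator $e^L$ is compact and has spectral radius greater than one. Hence there are an invariant splitting $H=H_+\oplus H_-$ with $H_+\ne\{0\}$, an equivalent norm $|\cdot|$, and numbers $1<\rho_-<\rho_+$, such that $|e^Lz_+|\ge\rho_+|z_+|$ on $H_+$ and $|e^Lz_-|\le\rho_-|z_-|$ on $H_-$. Let $\mathcal C=\{z:|z_+|>|z_-|\}$.

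Let $v_1,v_2$ solve \eqref{eq:da} with the same $u$. Suppose that $u,v_1,v_2$ are within $2\varepsilon$ of $U$ at time $j$. Energy estimates bound $u-U$, and then $v_1-U$ and $v_2-U$, by $C\varepsilon$ in $\mathcal X(j,j+1)$. The difference $z=v_1-v_2$ solves
\[
z'=Lz-B(v_1-U,z)-B(z,v_2-U).
\]
For small $\varepsilon$, \eqref{eq:bilinear} gives $|z(j+1)-e^Lz(j)|\le C\varepsilon|z(j)|$. We fix $\varepsilon$ so small that $z(j)\in\mathcal C$ implies $z(j+1)\in\mathcal C$ and $|z_+(j+1)|\ge\rho_-|z_+(j)|$.

For integers $k\ge1$ so large that $\|u(j)-U\|\le\varepsilon$ for all $j\ge k$, consider the closed set
\[
\mathcal K_k=\{v_0\in H:\|v(j)-U\|\le2\varepsilon\text{ for all integers }j\ge k\}.
\]
Two solutions starting in $\mathcal K_k$ satisfy $v_1(k)-v_2(k)\notin\mathcal C$, since otherwise their difference would be unbounded.

\emph{Step $2$: $\mathcal K_k$ has empty interior.} Suppose otherwise, and choose an interior point $v_0\in V$. The map $v_0\mapsto v(k)$ is differentiable. As $\mathcal C$ is an open cone, Step 1 shows that the range of its derivative $\mathcal J$ at $v_0$ does not meet $\mathcal C$. We obtain a contradiction by proving that this range is dense.

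We first show that $v\in\rL^2(0,k;\rL^\infty(\Omega))$. Let $\mathsf A_0$ be the operator associated with $a_2$. Its eigenfunctions are the rotated gradients of the Dirichlet eigenfunctions, and $D(\mathsf A_0^s)\subset\rH^{2s}$ for $0\le s\le1$. Test the Galerkin approximations of \eqref{eq:da} in this basis with $\mathsf A_0^{1/3}v$. The embeddings $\rH^{1/3}\subset\rL^3$ and $\rH^{2/3}\subset\rL^6$ give
\[
|b(v,v,\mathsf A_0^{1/3}v)|\le C\|\mathsf A_0^{1/6}v\|\,\|v\|_V\,\|\mathsf A_0^{2/3}v\| .
\]
The trace theorem on $\rH^{2/3}$ bounds the boundary terms by $C(\|v\|_V+\|u\|_V)\|\mathsf A_0^{2/3}v\|$. Thus
\[
\ddt\|\mathsf A_0^{1/6}v\|^2+\|\mathsf A_0^{2/3}v\|^2\le C\|v\|_V^2\|\mathsf A_0^{1/6}v\|^2+C\bigl(\|v\|_V^2+\|u\|_V^2+\|g\|^2\bigr).
\]
Gronwall's lemma yields $v\in\rL^2(0,k;\rH^{4/3})\subset\rL^2(0,k;\rL^\infty)$.

Let $\mathsf A$ be the operator associated with $a$, and let $\mathbb P$ be the orthogonal projection onto $H$. The adjoint $\mathcal J^*$ maps $\phi(k)$ to $\phi(0)$, where
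\[
-\phi'+\mathsf A\phi=2\,\mathbb P(D(\phi)v).
\]
The right-hand side has norm at most $C\|v\|_{\rL^\infty}\|\phi\|_V$. In particular, $\phi\in\rL^\infty(0,t;V)\cap\rL^2(0,t;D(\mathsf A))$ for every $t<k$. If $\phi(0)=0$, the backward uniqueness theorem, applied in reversed time, gives $\phi=0$ on $[0,k)$. Then $\phi(k)=0$ by continuity. So $\mathcal J^*$ is injective and $\mathcal J$ has dense range.

It follows that the complement of $\bigcup_k\mathcal K_k$ is residual. For $v_0$ in this complement, $\|v(j)-u(j)\|\ge\varepsilon$ for infinitely many $j$.
\end{proof}

\end{document}
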